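# Limits of ego-network sub-sampling when nodes are missing

Claude

*Autonomous unpublished manuscript*

**Netdis compares networks through centred subgraph counts in their $r$-step ego-networks, and sampling ego-networks has been proposed as a way of applying it to incomplete data. Here we determine the worst-case cost of recovering Netdis when each node is recorded independently with probability $p\le 1/2$. We assume that the ego-networks have comparable sizes of at most $M$ nodes, that their densities avoid the boundaries of the bins used for centring, and that the centred counts do not cancel. For every $r\ge2$, if $M$ and the networks are large enough, a small error $\varepsilon$ requires $\varepsilon^{-\Theta(1/p^{r-1})}$ ego-networks. For $r=2,3$ and a fixed small error, we find the logarithm of the required number up to constant factors for every $M$ above a constant. As $p\to0$, this number is $p^{-\Theta(M^{1/2})}$ for two steps and $p^{-\Theta(M^{2/3})}$ for three. The lower bounds hold for all adaptive sampling schemes, and an explicit estimator with uniformly chosen seeds attains them.**

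Network data are seldom complete, and a comparison of two data sets is usually meant as a comparison of the networks behind them. The Netdis statistic [1] compares networks by counting small subgraphs in two-step ego-networks. Ali *et al.* [2] found that a small sample of these ego-networks often classifies networks almost as well as the full collection. They ask whether performance depends on the proportion or on the absolute number sampled, propose the method for incomplete data, and suggest looking at three-step and four-step ego-networks.

Data can be incomplete in two ways. If some ego-networks are unavailable but the others are intact, only an average has to be estimated. If nodes are missing, every available ego-network is damaged, because two recorded nodes look distant when the nodes between them are absent. The theory in [2] takes the observed dependency graph to be an induced subgraph of that of the population, which excludes this effect. Yet the protein interaction data used there need only cover more than 15% of a proteome.

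Most results on node-sampled networks concern other quantities. Klusowski and Wu [3] found the optimal sampling rate for global motif counts, where inverse probability weighting suffices. The number of connected components was studied by Frank [4] and by Klusowski and Wu [5]. Closest to our question are the unseen species and distinct elements problems [6–8]. Polyanskiy and Wu [9] used complex analysis to show that, from a fraction $p\le1/2$ of an urn of $n$ balls, the number of colours can be estimated with optimal normalised error $n^{-p/(2-2p)}$, up to logarithmic factors. In those problems one sampled item reveals a species. Membership of an $r$-step ego-network is revealed by a path with up to $r-1$ intermediate nodes, and such paths can overlap arbitrarily.

In this paper we give matching upper and lower bounds for this setting. Overlap between paths does not change the form of the answer when ego-networks are large. For three-step ego-networks of bounded size it does, and the cost is then governed by the polynomial degree of element distinctness [10, 11].

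## Networks and observations

**Networks with similar-sized ego-networks.** Fix $r\ge2$ and put $\ell=r-1$. Let $B(v)$ be the set of nodes within distance $r$ of $v$. The ego-network of $v$ is the subgraph induced on $B(v)$, with $m_v$ nodes and edge density $\rho_v$. Let $S(G)\in\mathbb R^6$ be the vector of centred four-node subgraph counts, summed over all ego-networks (see Methods).

For fixed $\delta\in(0,1)$, the class $\mathcal C$ consists of the networks on $N$ nodes such that

1. $\max(4,\delta M)\le m_v\le M$ for every $v$;
2. every $\rho_v$ is at least $\delta$ away from each boundary between two density bins;
3. $\|S(G)\|\ge\delta NM^4$.

The first condition is a version of the similar-size requirement of [2]. The other two keep Netdis away from its discontinuities.

**Missing nodes.** Each node of $G$ and of $H$ is retained independently with probability $p\le1/2$, which we call the coverage. The observed networks are the subgraphs induced on the retained nodes.

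An estimator knows all the parameters and names nodes one at a time, by any adaptive or random rule. If a named node is missing, it is told so at no cost. Otherwise it receives the labelled $r$-step ego-network of that node in the observed network. It may receive at most $\kappa$ ego-networks from each network. This covers uniform sampling, snowball sampling and, for $\kappa=N$, inspection of all the data. We write

$$
\mathcal E=\inf_{\hat d}\ \sup_{G,H\in\mathcal C}\mathbb E\,\big|\hat d-\mathrm{Netdis}(G,H)\big|,\qquad R=\min(\kappa,N/M).
$$

Throughout, lower bounds assume that $M$ divides $N$ and that $\delta$ is below a constant determined by $r$ and the centring. Upper bounds need neither assumption.

## Results

**Effect of coverage.** If no nodes were missing, Chebyshev's inequality would give error $\varepsilon$ on $\mathcal C$ from $O(\varepsilon^{-2})$ uniformly sampled ego-networks. At coverage $p$, the threshold for a small error $\varepsilon$ is

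$$
\log R\asymp p^{-(r-1)}\log(1/\varepsilon),
$$

provided that $M\ge\varepsilon^{-1}p^{-2(r-1)}$ (Proposition 1). In a large enough network an absolute number of ego-networks therefore still suffices. That number is exponential in $1/p$ for two steps, in $1/p^2$ for three and in $1/p^3$ for four.

**Effect of ego-network size.** For $r=2,3$ and a fixed small error, we determine the threshold for every $M$ above a constant (Proposition 2). Up to constant factors, the required value of $\log R$ is as follows.

| | $p\ge M^{-1/r}$ | $p<M^{-1/r}$ |
|---|---|---|
| $r=2$ | $p^{-1}$ | $M^{1/2}\log\big(e/(pM^{1/2})\big)$ |
| $r=3$ | $p^{-2}$ | $M^{2/3}\log\big(e/(pM^{1/3})\big)$ |

The second row is not the first with $p$ replaced by $p^2$. The exponent $2/3$ comes from networks in which any neighbour of one node might be linked to any neighbour of another.

**Choice of coverage.** Suppose that all the data are used, so that $R=N/M$, and let $N\to\infty$. If $(\log N)^3\le M\le N^{1-\alpha}$ for a fixed $\alpha>0$, then

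$$
\mathcal E\to0\quad\text{if and only if}\quad p^{\,r-1}\log N\to\infty. \tag{1}
$$

If instead $M$ is a large constant, the table shows that the least coverage giving a fixed small error is $N^{-\Theta(M^{-1/2})}$ for two steps and $N^{-\Theta(M^{-2/3})}$ for three.

## Discussion

Leaving out ego-networks and losing nodes have very different costs. Similar ego-network sizes make the first harmless, but they do not protect against the second. No choice of seeds or reference network removes the worst-case cost, and for large ego-networks each extra step adds a factor of order $1/p$ to the logarithm of the sample size.

These are worst-case statements, and we have not optimised the constants. The upper bounds hold for every network in $\mathcal C$. The lower bounds use disjoint unions of dense modules, so they do not contradict the good classification found in [2] for particular models. We also assume that nodes go missing independently, which real experiments only approximate. For $r\ge4$ and small $M$ we prove an upper bound but do not know whether it is sharp.

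## Methods

**The Netdis statistic.** Let $w$ range over the six connected graphs on four nodes, and let $N_w(v)$ count the induced copies of $w$ in the ego-network of $v$. The reference network supplies a function $\gamma:[0,1]\to[0,1]^6$. It is constant on each of finitely many intervals of positive length, the density bins [1]. We allow any such function, including $\gamma=0$. Put

$$
S_w(G)=\sum_v\Big(N_w(v)-\binom{m_v}{4}\gamma_w(\rho_v)\Big),\qquad s(G)=\frac{S(G)}{NM^4}.
$$

Then $\mathrm{Netdis}(G,H)=d(s(G),s(H))$, where

$$
d(x,y)=\frac12\left(1-\frac{\sum_w x_wy_w/h_w}{\big(\sum_w x_w^2/h_w\ \sum_w y_w^2/h_w\big)^{1/2}}\right),\qquad h_w=(x_w^2+y_w^2)^{1/2},
$$

and terms with $h_w=0$ are omitted. On $\mathcal C$ we have $\delta\le\|s(G)\|\le1$.

**An estimator based on further thinning.** We damage the data further and extrapolate back to the undamaged network, in the spirit of simulation-extrapolation [12]. Each step of a path is thinned separately.

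Let $W_1,\dots,W_\ell$ be independent random sets, each containing every node independently with probability $t$. Let $B_t(v)$ consist of $v$ and all nodes $u$ for which there is a walk

$$
v,y_1,\dots,y_j,u\qquad\text{with }0\le j\le\ell\text{ and }y_i\in W_i\text{ for all }i.
$$

Thus $B_1(v)=B(v)$. Let $\phi$ be a function of $k$-tuples of nodes that depends only on the equalities and edges within the tuple, with $|\phi|\le M^{-k}$. Define

$$
f(t)=\frac1N\sum_v\sum_{x\in B(v)^k}\phi(x)\,\mathbb P\big(x\in B_t(v)^k\big). \tag{2}
$$

The data give unbiased estimates of $f(t)$ for $t\le p/(3\ell)$, and an explicit linear combination of these estimates $f(1)$. Each coordinate of $s(G)$ is in turn close to a linear combination of quantities of the form $f(1)$.

**Error bounds.** The positive constants $c,C,\varepsilon_0,M_0$ depend only on $r,\gamma,\delta$, and $c,C$ may change from line to line. Recall that the lower bounds take $M\mid N$ and $\delta\le\delta_0(r,\gamma)$.

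**Proposition 1.** *Let $r\ge2$, $0<p\le1/2$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $\log R\ge Cp^{-(r-1)}\log(1/\varepsilon)$, then $\mathcal E\le\varepsilon$.*

*(b) If $\log R\le cp^{-(r-1)}\log(1/\varepsilon)$ and $M\ge\varepsilon^{-1}p^{-2(r-1)}$, then $\mathcal E>\varepsilon$.*

**Proposition 2.** *Let $0<p\le1/2$, and put*

$$
M_*=\min(M,p^{-r}),\qquad \Psi=M_*^{1-1/r}\log\frac{e}{pM_*^{1/r}}.
$$

*(a) For $r\ge2$ and $0<\varepsilon\le\varepsilon_0$ there is a constant $C_\varepsilon$, depending also on $\varepsilon$, such that $\log R\ge C_\varepsilon\Psi$ implies $\mathcal E\le\varepsilon$.*

*(b) If $r\in\{2,3\}$, $M\ge M_0$ and $\log R\le c\Psi$, then $\mathcal E>\varepsilon_0$.*

The exponent $1-1/r$ also appears in the quantum walk of Ambainis [13] and in Sherstov's approximating polynomials for formulas of width $r-1$ [14]. Our upper bound uses neither construction. The lower bounds use known degree bounds, together with the duality between approximate degree and indistinguishable distributions [15]. All proofs are in the Supplementary information.

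## Supplementary information

### S1. Two properties of Netdis

Write $\|x\wedge y\|^2=\sum_{w<w'}(x_wy_{w'}-x_{w'}y_w)^2$.

**Lemma 1.** *On the set $\delta/2\le\|x\|,\|y\|\le2$, the function $d$ is Lipschitz and $d(x,y)\ge c\|x\wedge y\|^2$.*

*Proof.* The functions $x_wy_w/h_w$, $x_w^2/h_w$ and $y_w^2/h_w$ of $(x_w,y_w)$ are positively homogeneous of degree one and smooth away from the origin, hence Lipschitz. Since $h_w\le3$, both sums in the denominator of $d$ lie in $[\delta^2/12,5]$. This gives the first claim. The second follows from Lagrange's identity:

$$
4d\ge1-(1-2d)^2=\frac{\sum_{w<w'}(x_wy_{w'}-x_{w'}y_w)^2/(h_wh_{w'})}{\sum_wx_w^2/h_w\ \sum_wy_w^2/h_w}.\qquad\square
$$

### S2. Upper bounds

**Drawing the sample.** Put $t_0=p/(3\ell)$ and $\sigma=\min(p/3,\kappa/(2N))$. We use independent random sets $Z,W_0,W_1,\dots,W_\ell$, which contain each node of the full network independently with probabilities $\sigma,p/3,t_0,\dots,t_0$.

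These sets can be generated inside the retained set. The probability $\theta$ that a node belongs to at least one of them is at most $p$. With probability $\theta/p$, give each node a provisional list of memberships, drawn from the required law conditioned on being non-empty. Cancelling the lists of missing nodes then leaves exactly the required law. For $t\le t_0$, thin $W_1,\dots,W_\ell$ further to obtain $B_t(v)$.

We name the nodes provisionally in $Z$, and so receive the ego-networks of the nodes of $Z$. If $\kappa$ ego-networks are received, we stop and output $0$. By Chebyshev's inequality this has probability at most $2/\kappa$ for each network. It adds at most $4/R$ to the final error, so we analyse the procedure without stopping.

Let $|x|$ be the number of distinct entries of $x$. For $0\le t\le t_0$ put

$$
U_v=\sum_{x\in(B_t(v)\cap W_0)^k}\phi(x)(3/p)^{|x|},\qquad Y(t)=\frac1{N\sigma}\sum_{v\in Z}U_v.
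$$

For $v\in Z$, all walks involved in $U_v$ lie in the observed ego-network of $v$. Hence $Y(t)$ can be computed from the data.

**Lemma 2.** *$Y(t)$ has mean $f(t)$ and standard deviation at most $(3/p)^{k+1}R^{-1/2}$.*

*Proof.* The mean follows from the independence of the sets. We have $|U_v|\le(3/p)^k$, and $U_v$ depends only on the independent variables attached to the nodes of $B(v)$. Write its orthogonal Hoeffding decomposition as $U_v=\sum_{A\subseteq B(v)}U_{v,A}$. By symmetry of distance, a non-empty set $A$ lies in at most $M$ of the sets $B(v)$. The Cauchy–Schwarz inequality gives

$$
\operatorname{Var}\sum_vU_v=\sum_{A\ne\emptyset}\mathbb E\Big(\sum_vU_{v,A}\Big)^2\le M\sum_v\operatorname{Var}U_v.
$$

Conditioning on everything except $Z$, we obtain

$$
\operatorname{Var}Y(t)\le(3/p)^{2k}\Big(\frac1{N\sigma}+\frac MN\Big)\le\frac{(3/p)^{2k+2}}R.\qquad\square
$$

The next lemma controls the overlap between paths. Put $\tau(z)=4z/(1+z)^2$.

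**Lemma 3.** *The function $f$ in (2) is a polynomial, and*

*(a) $|f(\tau(z))|\le2^k$ whenever $|\arg z|\le\pi/(2\ell)$;*

*(b) $|f(t)|\le e^{2\ell M|t|}$ for all complex $t$.*

*Proof.* Each probability in (2) is a sum of terms $t^i(1-t)^{\ell m_v-i}$ over some configurations of $W_1,\dots,W_\ell$ in $B(v)$. Its modulus is at most $(|t|+|1-t|)^{\ell M}$. Since $N^{-1}\sum_v\sum_x|\phi(x)|\le1$, this proves (b).

For (a), let $W_i$ have its own inclusion probability $t_i$. For a node $v$ and a set $A$, let $F(t_1,\dots,t_\ell)$ be the probability that the thinned ego-network of $v$ avoids $A$. By inclusion–exclusion, each probability in (2) is a signed sum of at most $2^k$ such polynomials with all $t_i=t$. It suffices to show that $|F(\tau(z),\dots,\tau(z))|\le1$.

A walk uses $W_i$ at most once. Given all the other sets, avoiding $A$ is therefore either impossible or equivalent to $W_i$ avoiding some fixed set of nodes. So if $t_j\in[0,1]$ for all $j\ne i$, then $F$ is a combination of powers of $1-t_i$ with non-negative weights of total at most one. In particular,

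$$
|F|\le1\quad\text{if }|1-t_i|\le1\text{ and }t_j\in[0,1]\text{ for all }j\ne i. \tag{3}
$$

Since $1-\tau(z)=((1-z)/(1+z))^2$, the map $\tau$ sends $\operatorname{Re}z\ge0$ into the disc $|1-t|\le1$ and the positive axis into $(0,1]$. Thus

$$
\tilde F(\zeta)=F\big(\tau(e^{\zeta_1}),\dots,\tau(e^{\zeta_\ell})\big)
$$

is holomorphic and bounded for $\operatorname{Im}\zeta\in[-\pi/2,\pi/2]^\ell$. Let $\Omega$ be the set of points $y$ in this cube such that $|\tilde F(x+\mathrm iy)|\le1$ for all real $x$.

The set $\Omega$ is convex, by the classical argument for tube domains. Indeed, for $y,y'\in\Omega$, apply Hadamard's three-lines theorem to $\xi\mapsto\tilde F(x+\mathrm iy+\xi(y'-y))$ on $0\le\operatorname{Im}\xi\le1$. By (3), $\Omega$ contains $\pm\pi/2$ times each coordinate vector. It therefore contains every $y$ with $\sum_i|y_i|\le\pi/2$. Taking all $\zeta_i=\log z$ proves (a). $\square$

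**Lemma 4.** *Let $p\le p_*\le1$, let $J\ge1$ be an integer, and put $a=(p_*/(12\ell))^\ell$ and $I=\lceil8\ell Mp_*\rceil+3J$. There is a linear combination $\hat f$ of values $Y(t)$, with coefficients independent of the network, such that*

$$
\mathbb E|\hat f-f(1)|\le2^{k+1}e^{-aJ}+\Lambda\,(3/p)^{k+1}R^{-1/2}.
$$

*Here $\Lambda=6^J$ if $p_*=p$, and $\Lambda=6^J(6e\ell p_*/p)^I$ otherwise.*

*Proof.* By Lemma 3(a), $\tilde f(\omega)=f(\tau(\omega^{1/\ell}))$ is holomorphic on $\operatorname{Re}\omega>0$, continuous up to the boundary and bounded by $2^k$. Also $\tilde f(1)=f(1)$. For $1\le j\le J$ put

$$
\omega_j=\frac{aj}J,\qquad \Pi(\omega)=\prod_{j=1}^J\frac{\omega-\omega_j}{\omega+\omega_j},\qquad\lambda_j=\frac{2\,\Pi(1)}{(1-\omega_j^2)\,\Pi'(\omega_j)}.
$$

Apply the residue theorem in the right half-plane to

$$
\frac{2\,\Pi(1)\tilde f(\omega)}{(\omega^2-1)\,\Pi(\omega)}.
$$

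This function is $O(|\omega|^{-2})$ at infinity, and $|\Pi|=1$ on the imaginary axis. Hence

$$
\Big|f(1)-\sum_j\lambda_j\tilde f(\omega_j)\Big|\le\frac{2^k\Pi(1)}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=2^k\Pi(1)\le2^ke^{-aJ}.
$$

Direct calculation gives $1/|\Pi'(\omega_j)|=\omega_j\binom Jj\binom{J+j}j$. Since $\omega_j\le1/12$, we have $\sum_j|\lambda_j|\le\sum_j\binom Jj2^{J+j}\le6^J$.

Now $\tilde f(\omega_j)=f(t_j)$, where $t_j=\tau(\omega_j^{1/\ell})\le4a^{1/\ell}=p_*/(3\ell)$. If $p_*=p$, take $\hat f=\sum_j\lambda_jY(t_j)$ and use Lemma 2.

Otherwise, replace each $f(t_j)$ by the value at $t_j$ of the Lagrange interpolant of $f$ at the points $it_0/I$, $0\le i\le I$. The absolute values of the interpolation weights sum to at most

$$
\sum_{i=0}^I\frac{(Ip_*/t_0)^I}{i!\,(I-i)!}\le(2ep_*/t_0)^I=(6e\ell p_*/p)^I.
$$

By Lemma 3(b) and Cauchy's estimate on circles of radius $3p_*$, the interpolation error is at most

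$$
\frac{p_*^{I+1}}{(I+1)!}\max_{[0,p_*]}|f^{(I+1)}|\le e^{8\ell Mp_*}3^{-I-1}\le e^{-3J}.
$$

The bias thus grows by at most $6^Je^{-3J}\le e^{-aJ}$. Replacing $f$ by $Y$ at the interpolation points and using Lemma 2 completes the proof. $\square$

**Proof of Propositions 1(a) and 2(a).** The averages over $v$ of $M^{-4}N_w(v)$ and $M^{-4}\binom{m_v}4$ have the form $f(1)$ with $k=4$. Since $\gamma$ is a step function, it remains to estimate the average of $M^{-4}\binom{m_v}4\mathbf 1(\rho_v>b)$ for each bin boundary $b$. Summing over ordered pairs, put

$$
z_v=\frac1{M^2}\sum_{x\ne y\in B(v)}\big(\mathbf 1(x\sim y)-b\big)=\frac{m_v(m_v-1)}{M^2}(\rho_v-b).
$$

On $\mathcal C$ we have $\delta^3/2\le|z_v|\le1$. The polynomial

$$
P_D(z)=\mathbb P\big(\mathrm{Bin}(D,(1+z)/2)>D/2\big)
$$

has degree at most $D$, and its coefficients have absolute sum at most $2^D$. Hoeffding's inequality gives $|P_D(z_v)-\mathbf 1(\rho_v>b)|\le e^{-D\delta^6/8}$.

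The average of $M^{-4}\binom{m_v}4z_v^j$ has the form $f(1)$ with $k=4+2j$. Applying Lemma 4 to each term, with the same sample, gives an estimator $\hat s(G)$ with

$$
\mathbb E\|\hat s(G)-s(G)\|\le C\Big(e^{-D\delta^6/8}+8^De^{-aJ}+\Lambda(6/p)^{2D+5}R^{-1/2}\Big). \tag{4}
$$

Output $d(\hat s(G),\hat s(H))$, or $0$ if this is undefined. Its error is at most a constant times the sum of the two vector errors. This follows from Lemma 1 when both are at most $\delta/2$, and from $0\le d\le1$ otherwise.

Take $D=\lceil C_1\log(1/\varepsilon)\rceil$ with $C_1$ large, and $J=\lceil4D/a\rceil$. By (4), $\mathcal E\le\varepsilon$ as soon as

$$
\log R\ge C\big(\log\Lambda+D\log(6/p)\big).
$$

For $p_*=p$ the right side is $O(p^{-\ell}\log(1/\varepsilon))$. This proves Proposition 1(a), and Proposition 2(a) when $p\ge M^{-1/r}$.

If $p<M^{-1/r}$, take $p_*=M^{-1/r}$. Then $J$ and $I$ are $O_\varepsilon(M^{1-1/r})$, so $\log\Lambda=O_\varepsilon(\Psi)$. Also $\log(1/p)=r^{-1}\log M+\log(p_*/p)=O(\Psi)$. $\square$

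### S3. Lower bounds

**Modules.** A module has $M$ nodes, divided into blocks $Q_0,\dots,Q_{r+1}$ and connector layers $T_1,\dots,T_\ell$. Let $\eta>0$ be a small constant.

- The layers contain $\nu$ nodes in total, where $1\le\nu\le\eta M$.
- The block $Q_{r+1}$ has $2\lfloor\eta M\rfloor$ nodes, the blocks $Q_0,Q_2,\dots,Q_r$ have $\lfloor\eta M\rfloor$ each, and $Q_1$ contains the rest.
- Each block is a clique, consecutive blocks are completely joined, and $T_i$ is completely joined to $Q_i$.

The remaining edges are optional. Nodes in consecutive layers may be joined, a node of $T_1$ may be joined to all of $Q_0$, and a node of $T_\ell$ may be joined to all of $Q_{r+1}$. The module is *open* if it has a path with one node in each of $Q_0,T_1,\dots,T_\ell,Q_{r+1}$, in that order. Otherwise it is *closed*.

**Lemma 5.** *For a suitable $\eta=\eta(r,\gamma)$ and all large $M$, there are linearly independent vectors $s_{\rm o},s_{\rm c}$, depending only on $r$ and $\gamma$, such that $S/M^5=s_{\rm o}+O(\nu/M)$ for an open module and $S/M^5=s_{\rm c}+O(\nu/M)$ for a closed one. If $\nu/M$ and $\delta$ are below suitable constants, every disjoint union of $N/M$ modules belongs to $\mathcal C$.*

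*Proof.* Every ego-network contains $Q_1$. It therefore has $(1-O(\eta))M$ nodes and density $1-O(\eta)$. For small $\eta$ and $\delta$ this gives conditions 1 and 2, and all ego-networks fall in the top bin. Let $\gamma_*$ be the value of $\gamma$ there.

Two block nodes are within distance $r$ unless one is in $Q_0$ and the other in $Q_{r+1}$. For that case, give $Q_i$ and $T_i$ height $i$, except that $Q_{r+1}$ has height $r$. An edge changes height by at most one, so a path of length at most $r$ from $Q_0$ to $Q_{r+1}$ must climb at every step. Traced backwards, it must pass through $T_\ell,\dots,T_1$. Such a path exists exactly when the module is open.

Connector nodes and rounding affect $O(\nu M^4)$ pairs consisting of an ego and a four-node set. This gives the two expansions.

To prove independence, let $\mathbf e$ be the coordinate vector of the complete graph. Opening a module adds $Q_0$ to the ego-networks of $Q_{r+1}$, and $Q_{r+1}$ to those of $Q_0$. To leading order in $\eta$, a new four-node set has one new node and three nodes of $Q_1$. It is complete in the first case and disconnected in the second. Hence

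$$
s_{\rm o}=\frac{\mathbf e-\gamma_*}{24}+O(\eta),\qquad s_{\rm o}-s_{\rm c}=\frac{\eta^2}3(\mathbf e-2\gamma_*)+O(\eta^3).
$$

If $\gamma_*$ is not a multiple of $\mathbf e$, these vectors are independent for small $\eta$.

If $\gamma_*$ is a multiple of $\mathbf e$, consider two uncentred coordinates: the complete graph minus an edge, and the triangle with a pendant edge. Apart from $O(\eta^3M^4)$ copies, these have nodes in $Q_0,Q_1,Q_1,Q_2$ and in $Q_1,Q_1,Q_2,Q_3$ respectively. As $\eta\to0$, the two coordinates have the following limits.

| | $2s_{\rm o}/\eta^2$ | $(s_{\rm o}-s_{\rm c})/\eta^3$ |
|---|---|---|
| $r=2$ | $(1,2)$ | $(1,1)$ |
| $r\ge3$ | $(1,1)$ | $(1,0)$ |

The vectors are again independent for small $\eta$, which we now fix.

For a union $G$ of modules, $s(G)$ is within $O(\nu/M)$ of the segment from $s_{\rm c}$ to $s_{\rm o}$. This segment avoids the origin, which gives condition 3. $\square$

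**Lemma 6.** *If $M\ge M_0$, then $\mathcal E\ge cR^{-2}$.*

*Proof.* Put $n=N/M$. Let $G_0$ consist of $n$ closed modules, each with a single connector path that is joined to $Q_{r+1}$ but not to $Q_0$. Form $G_1$ by joining the first node of this path to $Q_0$ in a uniformly random set of $j=\lceil n/(4R)\rceil$ modules. Then

$$
s(G_1)-s(G_0)=\frac jn\big(s_{\rm o}-s_{\rm c}+O(1/M)\big).
$$

Lemmas 1 and 5 give $\mathrm{Netdis}(G_1,G_0)\ge cR^{-2}$, whereas $\mathrm{Netdis}(G_0,G_0)=0$.

Run an estimator on both pairs with the same retained nodes and the same random choices. If $j=1$, the runs agree whenever the altered connector node is missing, which has probability at least $1/2$. If $j\ge2$, then $j\le n/(2R)$. The run on $G_0$ receives ego-networks from at most $R$ modules, so it avoids all altered modules with probability at least $1/2$. In both cases the outputs agree with probability at least $1/2$, and the claim follows. $\square$

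**Hiding a function in a module.** Let $g$ be a $\{0,1\}$-valued function of $L$ symbols $x_1,\dots,x_L$ from a finite alphabet. Its approximate degree $\deg_\Delta g$ is the least $K$ such that $g$ is uniformly within $\Delta$ of a sum of functions of at most $K$ symbols each. We use two published bounds, both with absolute constants.

- For the OR of $L$ bits and $2^{-L}\le\Delta\le1/3$, one has $\deg_\Delta g\ge c\sqrt{L\log(1/\Delta)}$ [16, 17].
- For the function on $\{1,\dots,L\}^L$ indicating that two symbols coincide, one has $\deg_{1/3}g\ge cL^{2/3}$ [10, 11].

A *$q$-encoding* of $g$ assigns a possibly random module to each $x$, on a fixed node set, with the following properties.

- The module is open exactly when $g(x)=1$.
- The connector nodes form $L$ disjoint groups of at most $2\ell$ nodes, one for each symbol.
- A symbol is *exposed* on an increasing event, of probability at most $q$, that depends only on which nodes of its group are retained.
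- Given the retained set, the law of the observed module depends on $x$ only through the exposed symbols.

**Lemma 7.** *For every $r\ge2$, OR has a $(2p)^\ell$-encoding. For $r=3$, the coincidence function has a $2p$-encoding.*

*Proof.* For OR we use the usual sharing of a bit as a random parity. The group of $x_j$ has two nodes $(i,0),(i,1)$ in each layer $T_i$. Independently for each group, draw bits $b_1,\dots,b_\ell$ uniformly subject to $\sum_ib_i=x_j$, with arithmetic modulo two. Join $(1,0)$ to $Q_0$. For $i<\ell$, join $(i,z)$ to $(i+1,z+b_i)$. Join $(\ell,z)$ to $Q_{r+1}$ if $z+b_\ell=1$.

The path starting at $(1,0)$ reaches $Q_{r+1}$ exactly when $x_j=1$. Call $x_j$ exposed if its group has a retained node in every layer. If both nodes in layer $i$ are missing, then $b_i$ affects no observed edge, and the other bits are uniform whatever the value of $x_j$.

For the coincidence function, the group of $x_j$ consists of a node $y_j\in T_1$ joined to $Q_0$ and a node $y_j'\in T_2$ joined to $Q_4$. Join $y_i$ to $y_j'$ when $i\ne j$ and $x_i=x_j$. Call $x_j$ exposed if either node of its group is retained. $\square$

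**Lemma 8.** *Let $M\ge M_0$ and $0<\Delta\le1/3$. Suppose that $g$ has a $q$-encoding, that $K\ge1$ is an integer with $\deg_\Delta g>K$, and that*

$$
L\le c\Delta M,\qquad R\,(eLq/K)^K\le1/2.
$$

*Then $\mathcal E\ge c\Delta^8$.*

*Proof.* By linear programming duality there is a function $\psi$ with $\sum_x|\psi(x)|=1$ and $\sum_x\psi(x)g(x)>\Delta$ that is orthogonal to every function of at most $K$ symbols. Twice its positive and negative parts are probability laws $\pi_1$ and $\pi_0$. They agree on every set of at most $K$ symbols, and $\pi_1(g=1)-\pi_0(g=1)>2\Delta$.

In model $i$, form a network from $N/M$ independent modules, each encoding a draw from $\pi_i$. Let $\mu_i$ be the mean of $s(G)$. Lemma 5 gives

$$
\|\mu_1\wedge\mu_0\|\ge2\Delta\|s_{\rm o}\wedge s_{\rm c}\|-O(L/M)\ge c\Delta.
$$

Hence $d(\mu_1,\mu_0)\ge c\Delta^2$, whereas $d(\mu_0,\mu_0)=0$. Independence of the modules gives $\mathbb E\|s(G)-\mu_i\|\le R^{-1/2}$. Draw $G$ from model $i$ and, independently, $H$ from model $0$. By Lemma 1,

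$$
\mathbb E\big|\mathrm{Netdis}(G,H)-d(\mu_i,\mu_0)\big|\le CR^{-1/2}. \tag{5}
$$

We couple the runs of an estimator for $i=0,1$, using the same $H$, the same retained sets and the same random choices. When it first names a retained node in a module of $G$, we reveal the whole observed module. This happens at most $R$ times.

At such a time, all that is known about the module is that one node is retained and that certain others are missing. The number of exposed symbols is therefore stochastically at most $1+\mathrm{Bin}(L,q)$. It exceeds $K$ with probability at most $\binom LKq^K\le(eLq/K)^K$. If it does not exceed $K$, the observed module has the same conditional law in both models, and we reveal the same module in both runs.

The two outputs thus agree with probability at least $1/2$. Together with (5), this gives $\mathcal E\ge c\Delta^2-CR^{-1/2}$. This proves the lemma when $R\ge C'\Delta^{-4}$ for a large constant $C'$. For smaller $R$, Lemma 6 gives $\mathcal E\ge c\Delta^8$. $\square$

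**Proof of Proposition 1(b).** Put $q=(2p)^\ell$, $\Delta=\varepsilon^{1/9}$ and $\lambda=\log(1/\Delta)$. Let $g$ be the OR of $L=\lfloor c_1\lambda/q^2\rfloor$ bits, where $c_1$ is a small constant.

Suppose first that $q\le q_0$, where $q_0$ is small in terms of $c_1$. Then $2^{-L}\le\Delta$, and $K=\deg_\Delta g-1$ satisfies $K\ge c_0\sqrt{L\lambda}\ge2$ for an absolute constant $c_0$. Hence

$$
eLq/K\le e\sqrt{c_1}/c_0\le1/e,\qquad K\ge c\lambda/q.
$$

The assumption on $R$ gives $\log R\le K/2$, so $R(eLq/K)^K\le e^{-K/2}\le1/2$. The assumption on $M$ gives $L/M\le c_1\lambda\varepsilon\le c\Delta$ for small $\varepsilon$. Lemmas 7 and 8 now yield $\mathcal E\ge c\varepsilon^{8/9}>\varepsilon$.

If $q>q_0$, the assumption on $R$, with $c$ small, gives $R\le\varepsilon^{-1/4}$. Lemma 6 yields $\mathcal E\ge c\varepsilon^{1/2}>\varepsilon$. $\square$

**Proof of Proposition 2(b).** Let $g$ be OR if $r=2$ and the coincidence function if $r=3$, on $L=\lfloor c_1M_*\rfloor$ symbols. Both have $2p$-encodings. Take $\Delta=1/3$ and $K=\deg_{1/3}g-1$.

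Suppose that $M_*$ exceeds a constant $M_1$, which is large in terms of $c_1$. Then $K\ge c_0L^{1-1/r}$. For small $c_1$ we have $L\le c\Delta M$ and

$$
\frac{2eLp}K\le\frac{2e}{c_0}\,pL^{1/r}\le\frac{pM_*^{1/r}}e\le\frac1e.
$$

It follows that $(2eLp/K)^K\le e^{-c_2\Psi}$ for a constant $c_2>0$. Since $\Psi\ge M_1^{1/2}$, Lemma 8 applies whenever $\log R\le c_2\Psi/2$, and it bounds $\mathcal E$ below by a positive constant.

Take $M_0>M_1$. If $M_*\le M_1$, then $M_*=p^{-r}$, so $\Psi$ is bounded. Then $R$ is bounded as well, and Lemma 6 applies. $\square$

**Proof of (1).** In the stated range, $\alpha\log N\le\log R\le\log N$. Sufficiency follows from Proposition 1(a).

For necessity, suppose that $p^\ell\log N\le A$ along a subsequence. An estimator can discard nodes, so raising $p$ cannot increase $\mathcal E$. We may therefore assume that $p^\ell=A/\log N$. Fix $\varepsilon\le\varepsilon_0$ with $c\log(1/\varepsilon)\ge A$. Since $M\ge(\log N)^3$, both assumptions of Proposition 1(b) hold for large $N$ along the subsequence, and so $\mathcal E>\varepsilon$. $\square$
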